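# On order-optimal discounting for continuous-time economic model predictive control with periodic operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a discount function can achieve in economic model predictive control (E-MPC) without terminal conditions when a continuous-time system is optimally operated on a periodic orbit. We assume that the orbit lies in the interior of the constraints, that the data are analytic near it, and that quadratic strict dissipativity, stabilizability, and reachability hold. We construct one explicit discount for each horizon $T$, independent of the system, the cost, and the period. For large $T$, it practically stabilizes the orbit with a performance loss of order $\exp(-cT/\log T)$. This rate is optimal in the worst case: on a fixed family of planar problems, every non-increasing discount loses at least $\exp(-CT/\log T)$ on some member. On this family, the shortest horizon that guarantees a loss $\varepsilon$ is therefore of order $\log\frac1\varepsilon\,\log\log\frac1\varepsilon$, and no discount guarantees a uniform exponential rate. The linear and half-linear discounts proposed earlier have at best a polynomial worst-case rate.

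**Keywords:** Economic model predictive control, periodic optimal control, discount functions, convergence rates.

## 1 Introduction

E-MPC repeatedly minimizes an operating cost over a finite horizon, so the best long-run behavior emerges from the optimization. Schemes without terminal conditions are attractive because they can be set up without knowing this behavior. For an optimal steady state they are practically stabilizing, and under additional assumptions the error decays exponentially in the horizon [4], [5]. For an optimal periodic orbit they can fail at arbitrarily long horizons [3]. Remedies include terminal conditions [6], [7] and a multi-step scheme matched to the period [3].

Discounting the stage cost is a remedy that needs no knowledge of the orbit. This was shown for the linear discount in [2] and for a large class of discounts by Schwenkel, Briem, Müller, and Allgöwer [1]; see [8] for the connection with Cesàro summation. These guarantees come without a useful rate. The paper [1] closes by asking which discount is best and which discounts give exponential convergence. It conjectures that discounting only the second half of the horizon, linearly, is generally a good choice.

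These works treat discrete time, where the orbit is a finite set. In continuous time it is a closed curve, along which the phase can typically be shifted at arbitrarily small cost. Any phase preference created by the end of the horizon then changes the applied input. Continuous-time E-MPC has been analyzed without terminal conditions for steady states [9], and with periodicity constraints for orbits of unknown period [10]. We are not aware of a convergence rate for such orbits without terminal conditions.

In this work, we answer both questions of [1], in the worst-case sense, for continuous-time problems. We assume an interior orbit, analytic data near it, quadratic strict dissipativity, stabilizability, and reachability.

- The instantaneous discount rate $\exp(-T^{1-2t/T})/\log T$ gives a loss of order $\exp(-cT/\log T)$ for every such problem (Theorem 1).
- No non-increasing discount improves this rate uniformly over a fixed family of such problems, apart from the constant $c$ (Theorem 2). The member on which a discount performs badly may depend on the discount and on $T$.
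- No Lipschitz discount of the fixed-shape form $\beta(t/T)$ used in [1] attains the optimal worst-case rate. The half-linear discount converges at best polynomially even on a single fixed problem (Proposition 1).

The upper bound uses an iteration with Cauchy estimates that goes back to Neishtadt [11]; see also [12]. We apply it to a time-varying storage function. Smooth cutoffs are known to accelerate ergodic averages [13], [14] and adiabatic switching [15], [16], with super-polynomial or stretched exponential errors. A similar rate, and its optimality, are known for double exponential quadrature [17], [18]. The lower bound iterates a quantitative form of the principle behind Beurling's gap theorem [19].

*Outline.* The setting and the discount are given in Section 2, and the two bounds in Section 3. Section 4 compares with fixed-shape discounts and Section 5 concludes. The lemmas are proved in the Appendix.

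*Notation.* The letters $c,C$ denote positive constants that may change from line to line. They never depend on the horizon, the initial state, or the solver accuracy. For functions of time $t$ and phase $\theta$, a dot denotes $\partial_t$ and a prime $\partial_\theta$. The product $x\cdot y$ is bilinear, also for complex vectors. We write $\|\cdot\|_\Pi$ for the Euclidean distance to the image of a map $\Pi$.

## 2 Problem setup

Consider the system
$$\dot x=f(x,u),\qquad x(t)\in\mathbb X\subset\mathbb R^n,\quad u(t)\in\mathbb U\subset\mathbb R^m,\tag{1}$$
with stage cost $\ell$. Let $\mathbb U^T(x)$ be the set of measurable inputs on $[0,T]$ whose trajectory from $x$ satisfies the constraints. Performance is measured by
$$J_t(x,u)=\int_0^t\ell(x(s),u(s))\,ds,\qquad J_\infty^{\rm av}(x,u)=\limsup_{t\to\infty}\frac1tJ_t(x,u).$$

**Definition 1 (Periodic orbit).** Let $p>0$ and $\mathbb T=\mathbb R/p\mathbb Z$. A $C^1$ map $\Pi=(\Pi_{\mathbb X},\Pi_{\mathbb U}):\mathbb T\to\mathbb X\times\mathbb U$ is a periodic orbit if $\Pi_{\mathbb X}'=f(\Pi)$. It is minimal if $\Pi_{\mathbb X}$ is injective and $\Pi_{\mathbb X}'$ does not vanish.

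**Assumption 1 (Regularity and compactness).** The set $\mathbb X\times\mathbb U$ is compact, and on a neighborhood of it $f$ is $C^1$ and $\ell$ is continuous. Its interior contains a minimal periodic orbit $\Pi$, near which $f$ and $\ell$ are real analytic. The average of $\ell$ over $\Pi$ is denoted by $\ell^\star$.

**Assumption 2 (Strict dissipativity).** There are $c_0>0$ and a storage function $\lambda$, which is $C^1$ near $\mathbb X$ and $C^3$ near $\Pi_{\mathbb X}$, such that on $\mathbb X\times\mathbb U$
$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star-\nabla\lambda(x)\cdot f(x,u)\ \ge\ c_0\|(x,u)\|_\Pi^2.\tag{2}$$

It follows that $\tilde\ell$ vanishes on $\Pi$ and that no trajectory has an average cost below $\ell^\star$.

Choose a smooth periodic matrix $N(\theta)\in\mathbb R^{n\times(n-1)}$ such that $[\Pi_{\mathbb X}',N]$ is invertible. It exists because the normal bundle of a closed curve in $\mathbb R^n$ is trivial. On a small tube $|y|\le r_0$ inside $\mathbb X$ we use the coordinates
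$$x=\Pi_{\mathbb X}(\theta)+N(\theta)y,\qquad u=\Pi_{\mathbb U}(\theta)+w,\qquad z=(y,w).$$
There, (1) reads
$$\dot\theta=g(\theta,z),\qquad\dot y=h(\theta,z),\qquad g(\theta,0)=1,\quad h(\theta,0)=0.$$
Let $A(\theta)=\partial_yh(\theta,0)$ and $B(\theta)=\partial_wh(\theta,0)$.

**Assumption 3 (Transverse stabilizability).** There is a continuous periodic matrix $K$ such that $y'=(A+BK)(\theta)\,y$ is exponentially stable.

**Assumption 4 (Finite-time reachability).** For each $\kappa>0$ there is $\tau>0$ such that every $x\in\mathbb X$ can be feasibly steered into $\{\|\cdot\|_{\Pi_{\mathbb X}}\le\kappa\}$ in time at most $\tau$.

**Remark 1.** Assumptions 3 and 4 replace the controllability and reachability conditions of [1]. The phase need not be controllable. Analyticity and the quadratic bound in (2) are added to obtain a rate. Orbits with active constraints are not covered.

### 2.1 Discounted economic MPC

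Fix a sampling period $\delta>0$. A *discount* with horizon $T\ge\delta$ is a non-increasing function $\beta:[0,T]\to[0,1]$ that is positive on $[0,T)$ and satisfies $\beta(0)=1$. At each time $k\delta$, the controller selects an input $u\in\mathbb U^T(x)$ for the current state $x$ that minimizes
$$J_T^\beta(x,u)=\int_0^T\beta(t)\,\ell(x(t),u(t))\,dt\tag{3}$$
up to an accuracy $\nu\ge0$. It applies the first $\delta$ time units of this input. Any trajectory generated in this way is a *closed loop*, and it is *exact* if $\nu=0$.

For $T\ge3$, we propose the discount
$$\beta_T^\star(t)=\exp\Big(-\int_0^t\rho_T(s)\,ds\Big),\qquad\rho_T(t)=\frac{\exp\big(-T^{1-2t/T}\big)}{\log T}.\tag{4}$$
It is almost constant at first and almost exponential in the second half of the horizon. The transition is double exponential in the rate $\rho_T$.

**Example 1 (A family of planar problems).** Write $x=(1+y)(\cos\theta,\sin\theta)$ with $|y|\le\frac12$, and let $u=(w,v)\in[-\frac12,\frac12]^2$. Consider
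$$\dot\theta=\omega+v,\qquad\dot y=w-y,\qquad\ell=\tfrac12(w^2+v^2)-\tfrac14(w-y)+\eta\,\psi_j,$$
where $\psi_0=(\omega+v)\cos\theta$ and $\psi_j=y^j\cos\theta$ for $j=2,4,\dots$. Let $\mathcal P$ be the family of these problems with $\omega\in[1,2]$, $\eta\in[0,\frac18]$, and even $j\ge0$.

Take $\lambda=\frac14(y^2-y)$, and add $\eta\sin\theta$ if $j=0$. Then
$$\tilde\ell\ge\tfrac18(y^2+w^2+v^2).\tag{5}$$
Assumptions 1–4 hold with the unit circle and zero input as the orbit, the phase $\theta/\omega$, $K=0$, and $\ell^\star=0$. The state constraint is satisfied automatically. Minimizers of (3) exist, since the dynamics are linear in $(\theta,y)$ and the cost is convex in the input.

For $P\in\mathcal P$, let $\Delta(\beta,P)$ be the infimum of $J^{\rm av}_\infty$ over all initial states and all exact closed loops. The worst-case loss of $\beta$ is
$$\Delta(\beta)=\sup_{P\in\mathcal P}\Delta(\beta,P).$$

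## 3 Main results

We first show that the single discount (4) works for every problem in our class.

**Theorem 1 (Stability and performance).** Let Assumptions 1–4 hold. There are $c,C,T_0>0$ such that, for $T\ge T_0$ and $\nu\ge0$, every closed loop $(x,u)$ for $\beta_T^\star$ has the following properties, with $\varepsilon=e^{-cT/\log T}+\nu$.

1. For all $t\ge0$, $\ \|x(t)\|_{\Pi_{\mathbb X}}\le Ce^{-ct}\|x(0)\|_{\Pi_{\mathbb X}}+C\sqrt\varepsilon$.
2. $J^{\rm av}_\infty(x(0),u)\le\ell^\star+C\varepsilon$.
3. If a feasible input $\bar u$ steers $x(0)$ to $x(k\delta)$ in time $k\delta$, then $J_{k\delta}(x(0),u)\le J_{k\delta}(x(0),\bar u)+Ck\varepsilon$.

The constants can be chosen uniformly on $\mathcal P$.

*Proof.* Write $\beta=\beta_T^\star$ and $W=T/\log T$. The symbol $\epsilon_T$ stands for any bound of the form $Ce^{-cW}$, so $T\epsilon_T$ is again of this form. As shown in the Appendix, we may assume that $\lambda$ is a quadratic polynomial in $y$ near the orbit. Define
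$$\tilde V(x)=\inf_{u\in\mathbb U^\infty(x)}\int_0^\infty\tilde\ell\,dt.$$
We need two lemmas, which are proved in the Appendix.

**Lemma 1 (Rotated value function).** There is $C_0>1$ such that $\tilde V(x)\le C_0\|x\|^2_{\Pi_{\mathbb X}}$ on $\mathbb X$, and every feasible trajectory satisfies
$$\max_{[0,\delta]}\|x(t)\|^2_{\Pi_{\mathbb X}}\le C_0\int_0^\delta\tilde\ell\,dt,\qquad\int_0^\tau\tilde\ell\,dt\ge(1-e^{-\tau/C_0})\tilde V(x(0)).\tag{6}$$
If $\int_0^\infty\tilde\ell\,dt\le\tilde V(x(0))+\sigma$, then
$$\|x(\tau)\|^2_{\Pi_{\mathbb X}}\le C_0\big(\sigma+e^{-\tau/C_0}\tilde V(x(0))\big).\tag{7}$$

**Lemma 2 (Time-varying rotation).** For large $T$, there are functions $\hat\ell(t,x,u)$ and $c_T(x)$ with the following properties.

(a) For all $u\in\mathbb U^T(x)$, $\ \big|J_T^\beta(x,u)-c_T(x)-\int_0^T\beta\hat\ell\,dt\big|\le\epsilon_T$.

(b) On $[0,T]\times\mathbb X\times\mathbb U$ we have $\hat\ell\ge-\epsilon_T$, and $|\beta\hat\ell-\tilde\ell|\le\epsilon_T$ if $t\le W$.

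(c) From each state $x$ in a fixed neighborhood of $\Pi_{\mathbb X}$, there is a feasible trajectory on $[W,T]$ along which $\hat\ell\le C\|x\|^2_{\Pi_{\mathbb X}}+\epsilon_T$.

Fix $x\in\mathbb X$. We construct a candidate solution of (3). On $[0,W]$ it follows an input that is $e^{-W}$-optimal for $\tilde V(x)$. By (7), it arrives within $\epsilon_T$ of the orbit, and it then continues as in Lemma 2(c). This candidate satisfies
$$\int_0^T\beta\hat\ell\,dt\le\tilde V(x)+\epsilon_T.$$
For every feasible input, on the other hand, Lemma 2(b) and (6) give
$$\int_0^T\beta\hat\ell\,dt\ \ge\ \int_0^W\tilde\ell\,dt-\epsilon_T\ \ge\ \int_0^\delta\tilde\ell\,dt+\tilde V(x(\delta))-\epsilon_T.$$
By Lemma 2(a), every $\nu$-optimal input therefore satisfies
$$\int_0^\delta\tilde\ell\,dt+\tilde V(x(\delta))\le\tilde V(x)+C\varepsilon.\tag{8}$$

Lemma 1 shows that the integral in (8) is at least $\tilde V(x)/C_0^2$. Hence
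$$\tilde V(x(\delta))\le(1-C_0^{-2})\tilde V(x)+C\varepsilon.$$
Moreover, (6) and (8) give $\|x(t)\|^2_{\Pi_{\mathbb X}}\le C_0(\tilde V(x)+C\varepsilon)$ on $[0,\delta]$. Iterating these bounds proves claim 1.

Summing (8) along the closed loop yields
$$\int_0^{k\delta}\tilde\ell\,dt\le\tilde V(x(0))-\tilde V(x(k\delta))+Ck\varepsilon.$$
Since $\lambda$ is bounded, this proves claim 2. The rotated cost of $\bar u$ is at least $\tilde V(x(0))-\tilde V(x(k\delta))$. The storage terms of the two trajectories agree, so claim 3 follows. Uniformity on $\mathcal P$ is checked after the proof of Lemma 2. ∎

Next, we show that the factor $\log T$ cannot be removed.

**Theorem 2 (Lower bound for all discounts).** There are $c,\varepsilon_0>0$, depending only on $\delta$, such that every discount $\beta$ with horizon $T$ and $\Delta(\beta)<\varepsilon\le\varepsilon_0$ satisfies
$$T\ge c\,\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon.\tag{9}$$
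In particular, there is $C>0$ such that $\Delta(\beta)\ge e^{-CT/\log T}$ for all large $T$ and all discounts $\beta$ with horizon $T$.

*Proof.* Define
$$b(t)=\int_t^T\beta(s)e^{t-s}ds,\qquad\bar w(t)=\frac14\Big(1-\frac{b(t)}{\beta(t)}\Big),\qquad\bar y(t)=\int_0^te^{s-t}\bar w(s)\,ds.$$
Since $b\le\beta$, both $\bar w$ and $\bar y$ take values in $[0,\frac14]$, and $\bar y$ is 1-Lipschitz. The function $\bar y$ is the predicted radial motion for $\eta=0$ and $y(0)=0$.

Fix a compact interval $I\subset[1,2]$ of positive length on which $\sin(\omega\delta)\ne0$. The next lemma, proved in the Appendix, shows that a small loss forces a spectral gap for all even powers of $\bar y$.

**Lemma 3 (Spectral gap).** Let $\Delta(\beta)<\varepsilon$ with $\varepsilon$ sufficiently small. Then $\bar y\le C\sqrt\varepsilon$ on $[0,\delta]$, and there is $t_0\in[0,\delta/2]$ with $\bar w(t_0)\le\frac1{16}$ such that
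$$\Big|\int_{t_0}^T\beta(t)\bar y(t)^je^{i\omega t}dt\Big|\le C\beta(t_0)(1+T)^3\varepsilon^{1/4}\tag{10}$$
for all $\omega\in I$ and all even $j\ge2$. The constant $C$ depends only on $\delta$.

Write $\varepsilon=e^{-8E}$, where $E$ is large. We may assume $T\le E^2$, since otherwise (9) holds. Put $\hat\beta=\beta/\beta(t_0)$, which is at most 1 on $[t_0,T]$. Then (10), with $\hat\beta$ in place of $\beta$, holds with the bound $e^{-E}$.

*Step 1: the discount stays large while $\bar y$ is small.* We have
$$\dot b=-4\beta\bar w,\qquad b(t_0)\ge\tfrac34\beta(t_0),\qquad\int_0^t\bar w=\bar y(t)+\int_0^t\bar y.$$
If $t\in[t_0,T]$ and $\bar y\le\frac1{16(1+T)}$ on $[0,t]$, it follows that $b(t)\ge\frac12\beta(t_0)$. As $b(T)=0$ and $b\le\beta$, we obtain
$$t<T\qquad\text{and}\qquad\hat\beta\ge\tfrac12\ \text{ on }[t_0,t].\tag{11}$$

*Step 2: smallness propagates.* Let
$$\alpha=\frac1\pi\int_I\frac{d\omega}{1+\omega^2},\qquad q=\frac\alpha{16}.$$
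Suppose that $\bar y\le e^{-L}$ on $[0,s]$, where $t_0\le s<T$ and $\sqrt E\le L\le E$. We claim that
$$s+\tfrac12\alpha E<T\qquad\text{and}\qquad\bar y\le e^{-qL}\ \text{ on }[0,s+\tfrac12\alpha E].\tag{12}$$

Choose an even $j$ with $E/L\le j\le E/L+2$, and define
$$F(\zeta)=\int_s^T\hat\beta(t)\bar y(t)^je^{i\zeta(t-s)}dt.$$
This function is entire and bounded by $T$ on the closed upper half-plane. Since $\bar y^j\le e^{-E}$ on $[t_0,s]$, the spectral gap gives $|F|\le(1+T)e^{-E}$ on $I$.

The logarithm of the modulus of a bounded holomorphic function on the half-plane is at most the Poisson integral of its boundary values [19]. Therefore $|F(i)|\le(1+T)e^{-\alpha E}$. The integrand of $F(i)$ is non-negative, so with $s_1=\min\{s+\frac12\alpha E,T\}$,
$$\int_s^{s_1}\hat\beta\,\bar y^j\,dt\le(1+T)e^{-\alpha E/2}.\tag{13}$$

Let $y_1=e^{-qL}$. For large $E$, we have $2e^{-L}<y_1\le\frac1{16(1+T)}$. Suppose that $\bar y$ first reaches $y_1$ at some $t\in(s,s_1]$. By the Lipschitz bound, the interval $[t-y_1/2,t]$ lies in $[s,t]$, and $\bar y\ge y_1/2$ on it. By (11) and $j+1\le4E/L$, the integral in (13) is at least
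$$\tfrac12(y_1/2)^{j+1}\ \ge\ \tfrac12\exp\big(-\tfrac14\alpha E-3\sqrt E\big).$$
This contradicts (13) once $E$ exceeds a threshold that depends only on $\delta$. Hence $\bar y<y_1$ on $[0,s_1]$, and (11) gives $s_1<T$. This proves (12).

*Step 3: iteration.* By Lemma 3, the hypothesis of Step 2 holds with $s=t_0$ and $L=E$. Each application multiplies $L$ by $q$ and adds $\frac12\alpha E$ to $s$. We can apply it as long as $L\ge\sqrt E$, which is at least $\log E/(2\log(1/q))$ times. Thus
$$T\ge\frac{\alpha E\log E}{4\log(1/q)},$$
which proves (9). The last assertion follows by taking $\varepsilon=e^{-CT/\log T}$ with $C$ large. ∎

Together, the two theorems determine the required horizon up to a constant factor.

**Corollary 1 (Optimal horizon).** Let $T(\varepsilon)$ be the infimum of the horizons for which some discount gives $J^{\rm av}_\infty\le\varepsilon$ for all exact closed loops of all problems in $\mathcal P$. For small $\varepsilon$,
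$$c\log\tfrac1\varepsilon\log\log\tfrac1\varepsilon\ \le\ T(\varepsilon)\ \le\ C\log\tfrac1\varepsilon\log\log\tfrac1\varepsilon,$$
and the discount (4) attains the upper bound.

*Proof.* The lower bound is (9), applied with $2\varepsilon$. The upper bound is claim 2 of Theorem 1. ∎

**Remark 2.** The factor $\log\log\frac1\varepsilon$ comes from the nonlinearity. A discount displaces the predicted orbit, and a nonlinear cost turns every power of this displacement into a phase preference. All these powers must be switched on slowly at once. Reducing $\log(1/\bar y)$ by a fixed factor then takes a time of order $\log\frac1\varepsilon$, and this has to happen on the order of $\log\log\frac1\varepsilon$ times.

## 4 Comparison with fixed-shape discounts

The discounts in [1] have the same shape for all horizons, whereas (4) does not. This difference is necessary. The polynomial exponents below are not optimized.

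**Proposition 1 (Fixed shapes).** Let $\beta:[0,1]\to[0,1]$ be Lipschitz, non-increasing, and positive on $[0,1)$, with $\beta(0)=1$. Put $\beta_T(t)=\beta(t/T)$.

1. There is no $c>0$ with $\Delta(\beta_T)=O(e^{-cT/\log T})$.
2. If $\beta\equiv1$, then $\Delta(\beta_T)\ge cT^{-6}$ for large $T$. If $\beta(1)=0$ and $\limsup_{\xi\to1}\beta'(\xi)<0$, as required in [1], then $\Delta(\beta_T)$ is not $O(T^{-13})$.
3. For the half-linear discount $\beta(\xi)=\min\{1,2-2\xi\}$, there is a single $P\in\mathcal P$ such that $\Delta(\beta_T,P)$ is not $O(T^{-7})$.

*Proof.* Let $\mu$ be the probability measure on $[0,1]$ with $\mu((\xi,1])=\beta(\xi)$ for $\xi<1$, and let $\hat\mu(\zeta)=\int e^{i\zeta\xi}d\mu(\xi)$. We use the problems with $j=0$. Their cost splits into a radial part and a phase part. After integration by parts, the phase part is
$$\tfrac12\int_0^T\beta_Tv^2\,dt+\eta\int\sin\theta(T\xi)\,d\mu(\xi)-\eta\sin\theta(0).$$
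The first variation shows that every minimizer satisfies
$$v(t)=-\frac\eta{\beta_T(t)}\int_{(t/T,1]}\cos\theta(T\xi)\,d\mu(\xi),\qquad|v|\le\eta.\tag{14}$$

Let $\Delta(\beta_T)<\varepsilon$ with $\varepsilon$ small, and take $\omega\in I$ and $\eta=\varepsilon^{1/6}$. By (5), some closed loop has two consecutive sampling intervals on which $\int v^2\le C\varepsilon$. For large $T$, the function (14) is 1-Lipschitz on $[0,\delta]$. Hence $|v(0)|\le C\varepsilon^{1/3}$ for both predictions. Since $|\theta(t)-\theta(0)-\omega t|\le\eta T$, we get
$$\big|\operatorname{Re}\big(e^{i\theta(0)}\hat\mu(\omega T)\big)\big|\le CT\varepsilon^{1/6}.$$
The two initial phases differ by $\omega\delta+O(\sqrt\varepsilon)$, and $\sin(\omega\delta)$ is bounded away from zero on $I$. Therefore, for large $T$,
$$|\hat\mu(\omega T)|\le CT\,\Delta(\beta_T)^{1/6}.\tag{15}$$
This bound is trivial if $\Delta(\beta_T)$ is not small.

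*Claim 1.* The function $\hat\mu$ is bounded and holomorphic in the upper half-plane, and $\hat\mu(0)=1$. Hence [19]
$$\int_{\mathbb R}\frac{\log|\hat\mu(\zeta)|}{1+\zeta^2}\,d\zeta>-\infty.$$
By (15), the rate $e^{-cT/\log T}$ would make this integral diverge.

*Claim 2.* If $\beta\equiv1$, then $|\hat\mu|=1$ and (15) gives the bound. In the other case, $\Delta(\beta_T)=O(T^{-13})$ would make $\hat\mu$ integrable. Then $\mu$ would have a density that is continuous on $\mathbb R$. But its density vanishes to the right of 1 and is bounded away from zero just to the left of 1.

*Claim 3.* Take $j=0$, $\eta=\frac18$, and $\omega\in[1,2]$ such that $\omega\delta/2\pi$ is a quadratic irrational. Then any $M$ consecutive multiples of $\omega\delta$ are $C/M$-dense modulo $2\pi$. Put $s=T/2$ and
$$G_s(\vartheta)=\min_v\int_0^s\Big(\tfrac12(s-t)v^2+\eta\sin\theta\Big)dt,\qquad\theta(0)=\vartheta.$$
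This function is $s$-Lipschitz.

By (14), an optimal prediction from $\theta_0$ has a constant input $v_0$ on $[0,s]$. Its second half is optimal for $G_s$ at $\vartheta=\theta_0+(\omega+v_0)s$. Applying the same input from $\vartheta+\sigma$ and using (14) gives
$$G_s(\vartheta+\sigma)\le G_s(\vartheta)+s|v_0||\sigma|+s\sigma^2.\tag{16}$$

Suppose that $\Delta(\beta_T,P)=O(T^{-7})$. By (5), some closed loop has $\lceil T^2\rceil$ consecutive samples with $\sum v_0^2\le CT^{-5}$. For these, $|v_0|\le CT^{-5/2}$ and $\sum|v_0|\le CT^{-3/2}$. The corresponding points $\vartheta$ are therefore $CT^{-3/2}$-dense. We sum (16) between neighboring points around the circle and use the Lipschitz bound in between. This yields
$$\max G_s-\min G_s\le Cs^{-1/2}\quad\text{for all large }s.$$
Dynamic programming over the first $\tau=\pi/\omega$ time units now gives, uniformly in $\vartheta$,
$$G_{s+\tau}(\vartheta)=\eta\int_0^\tau\sin(\vartheta+\omega t)\,dt+\min G_s+o(1)=\frac{2\eta}\omega\cos\vartheta+\min G_s+o(1).$$
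Here the input changes the first integral's minimal value by only $O(1/s)$, because its quadratic cost has weight at least $s/2$. The oscillation of $G_{s+\tau}$ thus does not tend to zero, which is a contradiction. ∎

## 5 Conclusion and outlook

Under Assumptions 1–4, a discount that uses no information about the problem gives practical stability and a loss of order $\exp(-cT/\log T)$. On the family $\mathcal P$, no non-increasing discount has a better worst-case rate, up to the constant $c$. The half-linear discount favored in [1] is far from this rate in continuous time.

Theorem 2 is a minimax statement. We have not shown that, for every choice of discounts, one fixed problem violates every exponential bound. The theorem also does not restrict the rate for a fixed discrete-time orbit, whose phases are isolated. Orbits with active constraints, the best constant $c$, and a numerical study at short horizons remain open.

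## Appendix: Proofs of Lemmas 1–3

On the tube, $|y|$ is comparable to $\|x\|_{\Pi_{\mathbb X}}$ and $|z|$ is comparable to $\|(x,u)\|_\Pi$. Moreover, $|h|\le C|z|$ and $|g|\le C$. Fix a smooth cutoff $\chi$ that is supported in the open unit ball and equals 1 near the origin.

We first normalize the storage function. Let $R(\theta,y)$ be the remainder of the second-order Taylor expansion of $\lambda$ in $y$. The coordinates are affine in $y$ and $\lambda$ is $C^3$. Hence the Taylor coefficients are $C^1$ in $\theta$, and uniformly in $\theta$,
$$R=O(|y|^3),\qquad\partial_yR=O(|y|^2),\qquad\partial_\theta R=o(|y|^2).$$
Replacing $\lambda$ by $\lambda-\chi(y/r)R$ changes $\tilde\ell$ only where $|y|\le r$, and there by $o(|y|^2)+O(|y|^2|z|)$. For small $r$, inequality (2) therefore persists with $c_0/2$.

After this replacement, $\lambda$ is quadratic in $y$ near the orbit. The functions $g,h,\lambda,\tilde\ell$ then extend to a fixed complex ball around $z=0$, jointly continuous in $(\theta,z)$ and holomorphic in $z$. By (2),
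$$\tilde\ell(\theta,0)=0,\qquad\partial_z\tilde\ell(\theta,0)=0,\qquad H(\theta):=\partial_z^2\tilde\ell(\theta,0)\succeq c\,\mathrm{Id}.$$

**Lemma 4 (Tracking).** The following holds for all sufficiently small $\kappa>0$, with constants independent of $\kappa$. Let $Y(t,\theta)$ be $C^1$, let $U(t,\theta)$ be continuous, and put $Z=(Y,U)$. Suppose that
$$|Y|+|Y'|+|U|\le\kappa,\qquad|\dot Y+Y'g(\theta,Z)-h(\theta,Z)|\le\sigma\le\kappa.$$
From every state with $|y|\le\kappa$ at time $s$, there is a feasible trajectory with $|z|\le C\kappa$ and
$$|z(t)-Z(t,\theta(t))|\le Ce^{-c(t-s)}|y(s)-Y(s,\theta(s))|+C\sigma.$$

*Proof.* Put $e=y-Y(t,\theta)$ and apply the continuous feedback $w=U(t,\theta)+K(\theta)e$. Solutions exist by Peano's theorem. With $A_K=A+BK$, they satisfy
$$\dot e=A_K(\theta)e+O\big((\kappa+|e|)|e|+\sigma\big),\qquad\dot\theta=1+O(\kappa+|e|).$$
By Assumption 3, the equation $P'+A_K^\top P+PA_K=-\mathrm{Id}$ has a periodic positive definite solution. As long as $\kappa+|e|$ is below a fixed threshold,
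$$\frac d{dt}\,e^\top P(\theta)e\le-\tfrac12|e|^2+C\sigma|e|.$$
This gives the estimate and keeps $|e|\le C\kappa$. The trajectory is feasible because $\Pi$ is interior. ∎

*Proof of Lemma 1.* Lemma 4 with $Z=0$ and $\sigma=0$ gives $\tilde V(x)\le C\|x\|^2_{\Pi_{\mathbb X}}$ near the orbit. Assumption 4 extends this bound to $\mathbb X$. In particular, feasible inputs exist for every horizon, and $\tilde V(x)\le C_0\tilde\ell(x,u)$ for large $C_0$.

Let $D=|y|$ on the tube and $D=r_0$ outside. This function is Lipschitz and comparable to $\|x\|_{\Pi_{\mathbb X}}$. Along feasible trajectories, $D+|\dot D|\le C\tilde\ell^{1/2}$ almost everywhere. The first inequality in (6) follows from
$$\max_{[0,\delta]}D\le\int_0^\delta\big(D/\delta+|\dot D|\big)dt$$
and the Cauchy–Schwarz inequality.

For the second, let $R_1(t)=\tilde V(x(0))-\int_0^t\tilde\ell$. Dynamic programming gives $R_1\le\tilde V(x(t))\le-C_0\dot R_1$. Hence $R_1(\tau)\le e^{-\tau/C_0}R_1(0)$.

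For a $\sigma$-optimal trajectory, $R_2(t)=\int_t^\infty\tilde\ell$ satisfies $R_2-\sigma\le\tilde V(x(t))\le-C_0\dot R_2$. Hence $R_2(\tau)\le\sigma+e^{-\tau/C_0}\tilde V(x(0))$. The first inequality in (6), applied from time $\tau$, gives (7). ∎

*Proof of Lemma 2.* We construct a slowly moving orbit $z=(Y,U)(t,\theta)$, together with a correction $S(t,\theta)+Q(t,\theta)\cdot y$ of the storage function.

*Step 1: the equations.* Let $\mathcal B$ be the complex Banach space of tuples $\xi=(S,Q,Y,U,a)$ with
$$S\in C^1(\mathbb T,\mathbb C),\quad\int S=0,\qquad Q,Y\in C^1(\mathbb T,\mathbb C^{n-1}),\qquad U\in C(\mathbb T,\mathbb C^m),\qquad a\in\mathbb C.$$
For $\xi\in\mathcal B$ and $\rho\in\mathbb C$, define
$$M(\theta,z)=\tilde\ell+\rho\lambda+(S'+Q'\cdot y)g+Q\cdot h-\rho(S+Q\cdot y)-a,$$
and
$$\mathcal F(\xi,\rho)=\big(M-y\cdot\partial_yM,\ \ \partial_yM,\ \ Y'g-h,\ \ \partial_wM\big)\big|_{z=(Y,U)},\qquad\mathcal D\xi=(S,Q,Y,0).$$
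Both maps take values in the space of continuous functions on $\mathbb T$. The map $\mathcal F$ is holomorphic near the origin, with $\mathcal F(0,0)=0$. We choose the norms so that $\|\mathcal D\|\le1$. Our goal is an approximate solution of
$$\mathcal F(\xi(t),\rho_T(t))+\mathcal D\dot\xi(t)=0.\tag{17}$$

*Step 2: the linearization is invertible.* The four components of $\partial_\xi\mathcal F(0,0)\xi$ are
$$\begin{aligned}&S'-a,\\&Q'+A^\top Q+H_{yy}Y+H_{yw}U+S'\partial_yg,\\&Y'-AY-BU,\\&B^\top Q+H_{wy}Y+H_{ww}U+S'\partial_wg,\end{aligned}$$
with all coefficients evaluated at $z=0$. For a given right-hand side, the first equation determines $(S,a)$. The fourth expresses $U$ in terms of $(Y,Q)$. What remains is a linear periodic differential equation for $(Y,Q)$. It has a unique periodic solution provided that the homogeneous equation has only the trivial one.

A real periodic solution of the homogeneous equation satisfies
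$$(Q\cdot Y)'=-(Y,U)^\top H\,(Y,U).$$
Integration over $\mathbb T$ gives $Y=0$ and $U=0$. Then $B^\top Q=0$ and $Q'=-(A+BK)^\top Q$, so $Q=0$ by Assumption 3.

The holomorphic implicit function theorem now provides a holomorphic map $\mathcal G(\rho,\gamma)$, defined for $|\rho|,\|\gamma\|\le\rho_0$, such that
$$\mathcal F(\mathcal G(\rho,\gamma),\rho)+\gamma=0,\qquad\mathcal G(0,0)=0.$$
It is real for real arguments. After reducing $\rho_0$, it has a Lipschitz constant $\Gamma\ge1$.

*Step 3: iteration.* We have $\rho_T(t)=\exp(-Te^{-2t/W})/\log T$, which is entire. On the strip $|\operatorname{Im}t|<W/2$, the inequality $\cos1>\frac12$ gives
$$|\rho_T(t)|\le\frac1{\log T}\exp\Big(-\frac T2e^{-2\operatorname{Re}t/W}\Big).\tag{18}$$
Define
$$\xi_0=0,\qquad\xi_{k+1}(t)=\mathcal G\big(\rho_T(t),\mathcal D\dot\xi_k(t)\big).$$
Let $\Omega\subset\mathbb C$ be an open set on which $|\rho_T|\le\bar\rho\le\rho_0$. Let $\Omega_k$ consist of the points at distance greater than $2\Gamma k$ from its complement. We claim that $\xi_{k+1}$ is holomorphic on $\Omega_k$ and that
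$$\|\xi_{k+1}-\xi_k\|\le2^{-k}\Gamma\bar\rho\ \text{ on }\Omega_k,\qquad\|\dot\xi_{k+1}-\dot\xi_k\|\le2^{-k-1}\bar\rho\ \text{ on }\Omega_{k+1}.\tag{19}$$
The first bound holds for $k=0$. For each $k$, it implies the second by Cauchy's estimate on discs of radius $2\Gamma$. Summing the second bounds gives $\|\dot\xi_{k+1}\|\le\bar\rho$ on $\Omega_{k+1}$, so $\xi_{k+2}$ is defined there. The Lipschitz bound for $\mathcal G$ then gives the first bound for $k+1$.

Take $k=\lfloor W/(8\Gamma)\rfloor$ and $\xi=\xi_k$. Its residual in (17) is $\mathcal D(\dot\xi_k-\dot\xi_{k-1})$. We apply (19) on the strip, with $\bar\rho=1/\log T$. We also apply it on the part of the strip where $\operatorname{Re}t<2W$, with $\bar\rho=e^{-cT}$ from (18). For large $T$, the function $\xi$ is real on $[0,T]$ and satisfies
$$\|\mathcal F(\xi,\rho_T)+\mathcal D\dot\xi\|\le\epsilon_T,\qquad|\rho_T|+\|\xi\|+\|\dot\xi\|\le\begin{cases}C/\log T,&t\in[0,T],\\ \epsilon_T,&t\in[0,W].\end{cases}\tag{20}$$

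*Step 4: the rotated cost.* Let $\phi(t,x)=\chi(y/r_0)(S+Q\cdot y)$ on the tube and $\phi=0$ outside. Define
$$\hat\ell=\tilde\ell+\rho_T\lambda+\partial_t\phi+\nabla\phi\cdot f-\rho_T\phi-a.$$
Along every trajectory,
$$\beta\ell=\beta\hat\ell+\beta(\ell^\star+a)+\frac d{dt}\big[\beta(\lambda-\phi)\big].$$
On $[T/2,T]$ we have $\rho_T\ge1/(e\log T)$, so $\beta(T)\le e^{-W/(2e)}$. Integration proves (a), with
$$c_T(x)=\int_0^T\beta(\ell^\star+a)\,dt-\lambda(x)+\phi(0,x).$$
By (20), $|\hat\ell-\tilde\ell|\le C/\log T$ everywhere, and $|\beta\hat\ell-\tilde\ell|\le\epsilon_T$ for $t\le W$.

Near the orbit, $\hat\ell=M+\dot S+\dot Q\cdot y$. The first, second, and fourth components of the residual in (20) therefore give
$$|\hat\ell|+|\partial_z\hat\ell|\le\epsilon_T\quad\text{at }z=Z:=(Y,U).$$
Fix $r_1>0$ so small that this formula for $\hat\ell$ holds and $\partial_z^2\tilde\ell\succeq c\,\mathrm{Id}$ for $|z|\le r_1$. For large $T$, we have $0\preceq\partial_z^2\hat\ell\preceq C\,\mathrm{Id}$ on this ball, and $Z$ lies in it. Hence
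$$-\epsilon_T\le\hat\ell\le\epsilon_T+C|z-Z|^2\qquad\text{for }|z|\le r_1.\tag{21}$$
At all other points of $\mathbb X\times\mathbb U$ we have $\tilde\ell\ge c$, so $\hat\ell\ge0$ for large $T$. This completes (b).

The third component of the residual shows that Lemma 4 applies with $\sigma=\epsilon_T$. Choose $\kappa$ so that its trajectory stays in $|z|\le r_1$. Since $|Y(W,\cdot)|\le\epsilon_T$, inequality (21) proves (c). ∎

*Uniformity on $\mathcal P$.* The storage functions in Example 1 are already quadratic in $y$ and are uniformly bounded with their derivatives. Since $|y^j|\le1$ on the complex unit disc, the holomorphic extensions are uniformly bounded as well. The dissipativity constant, the reachability time, and the stability of $\dot y=-y$ are common to all members. After rescaling the phase to period $2\pi$, the operator in Step 2 depends only on $(\omega,\eta)$ and on whether $j=2$. It is invertible and continuous on a compact parameter set, so its inverse is uniformly bounded. All constants above depend only on these quantities and on $\delta$.

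*Proof of Lemma 3.* Let $j\ge2$. By the first variation of (3), every minimizer equals, almost everywhere, the projection onto $\mathbb U$ of
$$\begin{aligned}w(t)&=\bar w(t)-\frac\eta{\beta(t)}\int_t^T\beta(s)e^{t-s}\,j\,y(s)^{j-1}\cos\theta(s)\,ds,\\v(t)&=\frac\eta{\beta(t)}\int_t^T\beta(s)\,y(s)^j\sin\theta(s)\,ds.\end{aligned}\tag{22}$$
The function $\beta$ is non-increasing, and $j|y|^{j-1}\le1$ for $|y|\le\frac12$. Hence $|w-\bar w|\le\eta$ and $|v|\le\eta T$. The projection is always inactive for $w$, and it is inactive for $v$ if $\eta T<\frac12$.

Since $\Delta(\beta)<\varepsilon$, each problem in $\mathcal P$ has an exact closed loop with average cost below $\varepsilon$. By (5), this closed loop has two consecutive sampling intervals on which
$$\int(y^2+w^2+v^2)\,dt\le C\varepsilon.\tag{23}$$
As $\dot y=w-y$, we have $|y|\le C\sqrt\varepsilon$ on both intervals. Their initial phases differ by $\omega\delta+O(\sqrt\varepsilon)$.

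First take $\eta=0$. Then $w=\bar w$, so $\int_0^\delta\bar w^2\le C\varepsilon$. This gives $\bar y\le C\sqrt\varepsilon$ on $[0,\delta]$. It also gives a time $t_0\in[0,\delta/2]$ with $\bar w(t_0)\le\frac1{16}$, which we fix independently of $\omega$ and $j$.

Now take $\eta=\varepsilon^{1/4}$ and $\omega\in I$, and denote the integral in (10) by $\Phi$. If $\eta T\ge\frac12$, then (10) follows from $|\Phi|\le\beta(t_0)T$. Otherwise, consider the prediction computed at the start of either interval in (23). By (22), it satisfies on $[0,T]$
$$|y^j-\bar y^j|\le|y-\bar y|\le|y(0)|+\eta\le C\eta,\qquad|\theta(t)-\theta(0)-\omega t|\le\eta T^2.\tag{24}$$
By (23), there is $t_1\in[\delta/2,\delta)$ at which (22) holds and $|v(t_1)|\le C\sqrt\varepsilon$. Since also $y^j\le C\varepsilon$ on $[t_0,t_1]$,
$$\Big|\int_{t_0}^T\beta\,y^j\sin\theta\,dt\Big|\le C\beta(t_0)\varepsilon+C\beta(t_1)\frac{\sqrt\varepsilon}\eta\le C\beta(t_0)\eta.$$
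Together with (24), this yields
$$\big|\operatorname{Im}\big(e^{i\theta(0)}\Phi\big)\big|\le C\beta(t_0)(1+T)^3\eta$$
for both initial phases. For small $\varepsilon$, the sine of their difference is bounded away from zero, uniformly in $\omega\in I$. The two estimates therefore bound $|\Phi|$, which proves (10). ∎
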